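# Which Routers Can Be Left Without a Queue Policy? Sharp Deployment Conditions in a TCP Fluid Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Active Queue Management (AQM) is deployed at only some routers, standing queues may form at the others. We determine when a set of non-bottleneck routers can be left unmanaged, in a TCP fluid model where round-trip times include queueing delay and managed routers use a threshold-based policy. The condition involves only the capacities of the unmanaged routers, and the rates and end-to-end loss probabilities of their traffic at the intended operating point. If it holds, all unmanaged queues empty permanently from every initial state, provided that the thresholds and the adaptation gain are small enough for the network at hand. If it fails strictly, some acyclic network with the same measurements has a stable equilibrium with standing queues and every AQM idle. We also derive a centrality-type sufficient condition, which needs only small thresholds and a small product of gain and feedback delay. For one unmanaged router whose flows share a loss probability, the two conditions give the same critical utilisation. For NewReno in its small-loss form, this utilisation is exactly 23/27.

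**Index Terms.** Active queue management, partial deployment, bufferbloat, global stability, centrality measures.

## I. Introduction

Persistently full buffers are a major source of Internet latency [2]. An AQM keeps its own queue short, but an operator who upgrades only some routers also needs the queues at the others to disappear. Which routers can safely be left out?

Earlier studies found that one AQM can benefit other routers [3], and proposed deployment at the edge alone [4]. Gupta et al. [1] studied the question for acyclic multipath networks with a threshold-based policy [5], and recommended the router of largest Katz centrality. Their analysis is local, treats one managed router, and holds the round-trip time (RTT) constant. Later work addresses the tuning of the threshold [6].

With a constant RTT, the queue at an unmanaged router has no effect on the sources. Once queueing delay is counted, that queue slows some flows and so relieves the managed routers. These routers drop fewer packets, other flows expand, and the expanded flows can sustain the queue. Thus even a deployment that covers every bottleneck can fail. A related mechanism produces multiple equilibria when different protocols respond to different congestion signals [7].

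The classical global stability results [8], [9] assume a single additive congestion signal, and do not cover this interaction of loss and delay. Multi-bottleneck analyses with buffer-based AQM give equilibrium and local stability conditions [10], [11]. We know of no earlier condition on a partial deployment that guarantees recovery from arbitrary backlogs and has a matching converse. We obtain the following results, for deployments that cover all bottlenecks and use small thresholds.

1. An explicit inequality on each route ensures that all unmanaged queues empty permanently, from every initial state, when the product of gain and feedback delay is small (Theorem 1).
2. For slowly adapting sources, we characterise the measurements at the unmanaged routers that give this guarantee whatever the rest of the network may be. Only a borderline case of equality is left undecided (Theorem 2).
3. The constant in the explicit inequality is optimal. When the unmanaged routers have equal capacities, the inequality is also necessary, in the same worst-case sense, up to that constant factor (Corollaries 1 and 2).

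The proofs use storage functions in the manner of Wen and Arcak [9], and a potential for fixed windows related to that of Mo and Walrand [12]. The new steps are to bound the passivity that a TCP source loses through queueing delay, and to construct networks that attain the bound.

Section II gives the model and Section III proves the two conditions. Section IV derives deployment guidelines, Section V gives an example, and Section VI concludes.

## II. Mathematical modelling

The routers form a directed acyclic graph, and router $j$ has capacity $C_j>0$. A route $r$ is a path from the edge router, identified with its set of routers. Several routes may use the same path, and every router lies on some route. The routers in a set $S$ are managed, and the remaining set $U$ is unmanaged.

### A. Transmission control protocol: fluid model

Route $r$ carries a mass $n_r>0$ of flows with window $w_r$ and propagation RTT $\tau_r>0$. It has a constant loss probability $e_r\ge0$ outside the network. Let $q_j$ and $p_j$ be the queue size and drop probability at router $j$. The RTTs, rates, loads and end-to-end loss probabilities are

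$$T_r=\tau_r+\sum_{j\in r}\frac{q_j}{C_j},\quad x_r=\frac{n_rw_r}{T_r},\quad y_j=\sum_{r\ni j}x_r,\quad P_r=e_r+\sum_{j\in r}p_j. \tag{1}$$

Following [1], [13], the windows evolve as

$$\dot w_r(t)=\gamma\,h(w_r(t))\Big(\phi(w_r(t))-P_r(t-\delta_r)\Big)\frac{w_r(t-\delta_r)}{T_r(t-\delta_r)}. \tag{2}$$

Here $\gamma\in(0,1]$ is a gain and $\delta_r\ge0$ is a constant feedback delay. The functions $h$ and $\phi$ are positive and continuously differentiable on $(0,\infty)$, with $\phi'<0$ and $\phi(\infty)=0$. Windows lie in $[w_{\min},w_{\max}]\subset(0,\infty)$, and an outward derivative at an endpoint is replaced by zero.

For a protocol with increase function $i(w)$ and decrease function $d(w)$, the equation of [1] has $h=i+d$, $\phi=i/(i+d)$, $\gamma=1$ and $\delta_r=\tau_r$. Its usual *small-loss form* has $h=d$ and $\phi=i/d\propto w^{-m}$. The exponent is $m=2$ for NewReno and $m=5/4$ for Compound TCP with default parameters. Both forms are covered.

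### B. Network of routers: model for queue evolution

The queues satisfy

$$\dot q_j=\begin{cases}(1-p_j)y_j-C_j,&q_j>0,\\ \big((1-p_j)y_j-C_j\big)^+,&q_j=0.\end{cases} \tag{3}$$

As in [1], an unmanaged router has an unlimited buffer and $p_j=0$.

### C. Active queue management

A managed router has $q_j\in[0,b_j]$ and $p_j=f_j(q_j)$. The profile $f_j$ is Lipschitz and nondecreasing, vanishes near zero, and satisfies $f_j(b_j)=1$. This includes arbitrarily steep approximations of a hard threshold at $b_j$.

### D. Closed-loop network model

We consider solutions of (1)–(3) with continuous initial histories. They are Lipschitz for $t\ge0$, and all differential relations are understood almost everywhere.

The *operating point* is the state that an ideal network-wide deployment aims for:

$$x_r^*=\frac{n_rw_r^*}{\tau_r},\qquad \phi(w_r^*)=P_r^*,\qquad p_j^*=\Big(1-\frac{C_j}{y_j^*}\Big)^+. \tag{4}$$

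These are the stationarity conditions of a strictly concave utility problem [8], so they have at most one solution. That solution does not depend on $S$.

We assume throughout that it exists, that $w_{\min}<w_r^*<w_{\max}$, and that all bottlenecks are managed:

$$y_j^*<C_j\qquad\text{for every }j\in U. \tag{5}$$

The network *drains to accuracy* $\varepsilon$ if every solution satisfies, for all sufficiently large $t$,

$$q_j(t)=0\ \text{ for all } j\in U,\qquad |w(t)-w^*|\le\varepsilon .$$

*Remark 1.* As in [1], we neglect the thinning of a flow by upstream routers. Losses add along a route. Unlike [1], we allow distinct windows and RTTs on different routes, and every queue contributes to the RTT. The draining results below do not use acyclicity. The counterexamples are all acyclic, with one edge router.

## III. Stability Analysis

Write $b=\max_{j\in S}b_j$ and $\delta=\max_r\delta_r$. The letter $K$ denotes constants that may depend on the network and the protocol, but not on $\gamma$, the $\delta_r$, the thresholds or the profiles. Define

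$$\ell_r=x_r^*P_r^*,\qquad \psi_r(v)=\frac{\phi(vw_r^*)}{P_r^*},\qquad g_r(v)=(v-1)(\psi_r(v)-1).$$

Thus $\ell_r>0$ is the rate at which route $r$ loses packets at the operating point. The function $g_r$ increases strictly to $0$ on $(0,1]$ and decreases strictly on $[1,\infty)$.

For a state $(w,q)$, put $v_r=w_r/w_r^*$ and $\theta_r=\tau_r/T_r\in(0,1]$, so that $x_r=\theta_rv_rx_r^*$. Let

$$\Phi(w,q)=\sum_r\ell_r\big[\theta_rg_r(v_r)+1-\theta_r\big]. \tag{6}$$

The terms $1-\theta_r$ are the cost of queueing delay.

For $j\in S$, choose $\bar q_j$ with $f_j(\bar q_j)=p_j^*$. We use the storage functions

$$V(w)=\sum_rn_r\int_{w_r^*}^{w_r}\frac{1-w_r^*/u}{h(u)}\,du,\qquad H_j(q)=\int_{\bar q_j}^{q}\frac{f_j(u)-p_j^*}{1-p_j^*}\,du .$$

They satisfy $K^{-1}|w-w^*|^2\le V\le K|w-w^*|^2$ and $0\le H_j\le Kb$. Along a solution, set $\hat w_r(t)=w_r(t+\delta_r)$ and

$$E(t)=\gamma^{-1}V(\hat w(t))+\sum_{j\in S}H_j(q_j(t)).$$

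**Lemma 1.** *Every solution satisfies $\dot E\le\Phi+K\gamma\delta$.*

*Proof.* Truncation at the window limits can only decrease the derivative of $V$. Hence (2) gives

$$\frac1\gamma\frac{d}{dt}V(\hat w)\le\sum_rx_r\Big(1-\frac{w_r^*}{\hat w_r}\Big)\big(\phi(\hat w_r)-P_r\big),$$

where $x_r$ and $P_r$ are evaluated at time $t$. Since $|\dot w|\le K\gamma$, we have $|\hat w-w|\le K\gamma\delta$. Replacing $\hat w$ by $w$ therefore changes the right side by at most $K\gamma\delta$.

After this replacement the $r$th term is $(x_r-\theta_rx_r^*)(\phi(w_r)-P_r)$, which equals

$$\ell_r\theta_rg_r(v_r)+(1-\theta_r)x_r^*(P_r^*-P_r)-(x_r-x_r^*)(P_r-P_r^*).$$

As $P_r\ge0$, the sum over $r$ is at most

$$\Phi-\sum_{j\in S}(y_j-y_j^*)(p_j-p_j^*).$$

It remains to show that $\dot H_j\le(y_j-y_j^*)(p_j-p_j^*)$. Truncation at $q_j=0$ can only decrease $\dot H_j$, because $f_j(0)\le p_j^*$. If $p_j^*>0$, then $C_j=(1-p_j^*)y_j^*$, and

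$$\dot H_j\le(p_j-p_j^*)(y_j-y_j^*)-\frac{(p_j-p_j^*)^2y_j}{1-p_j^*}.$$

If $p_j^*=0$, then $y_j^*\le C_j$, and $\dot H_j\le p_j(y_j-C_j)\le p_j(y_j-y_j^*)$. ∎

**Lemma 2.** *For each $\varepsilon>0$ there is $\zeta>0$, independent of the gain, feedback delays and profiles, with the following property. Suppose that along every solution, from some time on, there is a locally absolutely continuous function $L\ge V(\hat w)-\zeta$ whose derivative is below a negative constant whenever $L>\zeta$. Then the network drains to accuracy $\varepsilon$.*

*Proof.* The function $L$ enters $(-\infty,\zeta]$ in finite time and stays there. Hence eventually $|w-w^*|\le K\sqrt\zeta$, and

$$y_j\le\sum_{r\ni j}n_rw_r/\tau_r\le y_j^*+K\sqrt\zeta .$$

For small $\zeta$, assumption (5) makes this bound strictly less than $C_j$ on $U$. Each unmanaged queue then empties and remains empty. ∎

### A. Sufficient condition for global draining

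Define the protocol constant

$$c_r=1-\max_{v\ge1}\,(1-1/v)\,\psi_r(v)\in(0,1). \tag{7}$$

For $\theta\in(0,1]$, $v>0$ and $z=\theta v$, it gives

$$\theta g_r(v)+1-\theta=1-z+\theta(v-1)\psi_r(v)\le1-c_rz. \tag{8}$$

If $\phi\propto w^{-m}$, the maximum in (7) is attained at $v=1+1/m$, so

$$c_r=1-\frac{m^m}{(m+1)^{m+1}}.$$

This is $23/27$ for NewReno and about $0.787$ for Compound TCP. A maximisation of the same form appears in price-of-anarchy bounds [14].

Let $C_{rs}$ be the smallest capacity of an unmanaged router shared by routes $r$ and $s$, with $C_{rs}=\infty$ if there is none. Define

$$I_r=\sum_s\frac{\ell_s}{C_{rs}},$$

where the sum includes $s=r$. As with the route interference numbers of [15], a route that accompanies $r$ through several routers is counted only once.

**Theorem 1.** *Suppose that*

$$I_r<c_rP_r^*\qquad\text{for every route } r. \tag{9}$$

*For each $\varepsilon>0$ there is $\eta>0$ such that the network drains to accuracy $\varepsilon$ whenever $b\le\eta$ and $\gamma\delta\le\eta$.*

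In particular, without feedback delay the theorem holds at the nominal gain $\gamma=1$.

*Proof.* Let $B(t)$ be the set of routes that contain a nonempty unmanaged queue. Define

$$M=\sum_s\ell_s\max_{j\in s\cap U}\frac{q_j}{C_j},$$

where an empty maximum is zero.

For $s\notin B(t)$, the maximum is at its least possible value, so its derivative is zero almost everywhere. For $s\in B(t)$, the derivative is $y_j/C_j-1$ for a maximising router $j$, which has $q_j>0$. Every route $r$ through this router belongs to $B(t)$ and has $C_{rs}\le C_j$. Therefore

$$\dot M\le\sum_{s\in B}\ell_s\Big(\sum_{r\in B}\frac{x_r}{C_{rs}}-1\Big)\le\sum_{r\in B}(I_rx_r-\ell_r). \tag{10}$$

By (8), a route in $B$ contributes at most $\ell_r-c_rP_r^*x_r$ to $\Phi$. A route outside $B$ has $1-\theta_r\le Kb$, and contributes at most $\ell_rg_r(v_r)+Kb$.

Choose $\lambda>1$ with $\lambda I_r\le c_rP_r^*$ for all $r$, and put $L=\gamma(E+\lambda M)\ge V(\hat w)$. Lemma 1 and (10) yield

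$$\dot L/\gamma\le-(\lambda-1)\sum_{r\in B}\ell_r+\sum_{r\notin B}\ell_rg_r(v_r)+K(b+\gamma\delta).$$

For each $\sigma>0$ there is $a>0$ such that the first two terms total at most $-2a$, unless $B=\emptyset$ and $|w-w^*|<\sigma$. In that exceptional case $M=0$, so

$$L\le K(\sigma+\gamma\delta)^2+Kb.$$

Take $\zeta$ from Lemma 2. Choose $\sigma$, and then $\eta$, so that this last bound is at most $\zeta$ and $K(b+\gamma\delta)\le a$. Then $\dot L\le-\gamma a$ whenever $L>\zeta$, and Lemma 2 applies. ∎

*Remark 2.* Theorem 1 also holds if the routers in $U$ have finite buffers of any sizes, with drop profiles as in Section II-C. One adds their functions $H_j$ to $E$. These vanish when $B=\emptyset$, and (10) still holds because $\dot q_j\le y_j-C_j$ at a nonempty queue.

### B. Necessary and sufficient condition

Let $k_r$ be the least concave majorant of $(v-1)^+\psi_r(v)$ on $(0,\infty)$. Equivalently,

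$$k_r(z)=\sup\sum_i\alpha_i(v_i-1)^+\psi_r(v_i), \tag{11}$$

over finite convex combinations $z=\sum_i\alpha_iv_i$ with $\alpha_i,v_i>0$. It is continuous, and $0\le k_r(z)\le(1-c_r)z$. For NewReno in its small-loss form,

$$k_r(z)=\begin{cases}4z/27,&z\le3/2,\\(z-1)/z^2,&3/2\le z\le2,\\1/4,&z\ge2.\end{cases}$$

Put $G_r(z)=1-z+k_r(z)$. Concavity and nonnegativity give $\theta k_r(v)\le k_r(\theta v)$ for $\theta\in(0,1]$. Hence

$$\theta g_r(v)+1-\theta\le G_r(\theta v), \tag{12}$$

and in particular $g_r\le G_r$.

Call a positive rate vector $x$ *feasible* if its loads satisfy $y_j\le C_j$ on $U$. A route is *blocked* if it contains a router $j\in U$ with $y_j=C_j$. A *jam* is a feasible vector that blocks at least one route and has $x_r=x_r^*$ on every unblocked route. Its *value* is

$$F(x)=\sum_{r\text{ blocked}}\ell_r\,G_r(x_r/x_r^*). \tag{13}$$

Group the routes that meet $U$ into classes according to the pair $(r\cap U,P_r^*)$. The *measurements on* $U$ consist of the capacities of its routers and the total operating rate of each such class.

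For a fixed protocol, these measurements determine whether a jam of positive value, or of nonnegative value, exists. Indeed, the routes of a class have the same concave function $G_r$ and are blocked together. By Jensen's inequality, redistributing their total rate in proportion to $x_r^*$ cannot decrease (13). The resulting jams and their values depend only on the measurements.

**Theorem 2.**

(a) *Suppose that every jam has negative value. For each $\varepsilon>0$ there is $\eta>0$ such that the network drains to accuracy $\varepsilon$ whenever $b$, $\gamma$ and $\gamma\delta$ are at most $\eta$. The same holds, with its own $\eta$, for every network with the same $h$, $\phi$, unmanaged set and measurements.*

(b) *Suppose that some jam has positive value, and let $D>0$. There is an acyclic network with one edge router, and with the same $h$, $\phi$, unmanaged set and measurements, that has the following equilibrium. All managed queues are empty, and every unmanaged router saturated by the jam has queueing delay $D$. This equilibrium exists and is Lyapunov stable for all gains, feedback delays, thresholds and profiles.*

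In part (b), the managed routers, propagation RTTs, flow masses, external losses and window limits are chosen by the construction.

*Proof of (a).* **Step 1: feasible vectors.** For a feasible $x$ that blocks some route, let

$$\tilde F(x)=\sum_{r\text{ blocked}}\ell_rG_r(x_r/x_r^*)+\sum_{r\text{ unblocked}}\ell_rg_r(x_r/x_r^*).$$

We claim that $\tilde F(x)<0$. Take an unblocked route with $x_r\ne x_r^*$. Move $x_r$ towards $x_r^*$ until it arrives or the route becomes blocked. This increases $g_r(x_r/x_r^*)$ and leaves saturated routers saturated. Any newly blocked route has its $g$ replaced by the larger function $G$. Thus $\tilde F$ does not decrease. Finitely many such moves produce a jam, which proves the claim.

**Step 2: a potential for the queues.** Let $W=w_{\max}\sum_rn_r$. Since $T_r\ge q_j/C_j$ for $j\in r$, we have $y_j\le WC_j/q_j$. Hence eventually $q_j\le2W$ for every $j$.

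Let $Y$ bound all capacities and $w_{\max}\sum_rn_r/\tau_r$. Whenever $1-p_j<C_j/(2Y)$, we have $\dot q_j\le-C_j/2$. As $f_j$ is nondecreasing, eventually $1-p_j\ge C_j/(2Y)$.

From then on the function

$$\Psi=\sum_j\int_0^{q_j}\frac{du}{1-f_j(u)}-\sum_rn_rw_r\log T_r,$$

with $f_j=0$ on $U$, satisfies $|\Psi|\le K$. Its derivative with respect to $q_j$ is

$$-\frac{(1-p_j)y_j-C_j}{(1-p_j)C_j}.$$

By (3), $\dot q_j$ is either the numerator of this fraction or zero. Consequently

$$\dot\Psi\le-\sum_{j\in U}\dot q_j^{\,2}/C_j+K\gamma. \tag{14}$$

**Step 3: states with slowly moving queues.** For $j\in U$, regard $\dot q_j$ as the function of the state given by (3). Fix $\sigma>0$. We claim that there is $a>0$ such that $\Phi\le-2a$ whenever

- $|w-w^*|\ge\sigma$,
- $q_j\le a$ on $S$, and
- $q_j\le2W$ and $|\dot q_j|\le a$ on $U$.

Otherwise, let $a\to0$ and pass to a convergent sequence of violating states. The limit has $\Phi\ge0$, $w\neq w^*$ and $q_j=0$ on $S$. On $U$ we always have $\dot q_j\ge y_j-C_j$, with equality if $q_j>0$. The limiting rate vector is therefore feasible, and it saturates every router whose limiting queue is positive. In particular, every unblocked route has $\theta_r=1$.

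If some route is blocked, (12) and Step 1 give $\Phi\le\tilde F(x)<0$. If none is, then $\Phi=\sum_r\ell_rg_r(v_r)<0$. Both cases contradict $\Phi\ge0$.

**Step 4: conclusion.** Assume $b\le a$. Since $\Phi\le K$, Step 3 provides $\Lambda=\Lambda(\sigma)>0$ such that, after the transient of Step 2,

$$\Phi-\Lambda\sum_{j\in U}\dot q_j^{\,2}/C_j\le-2a\qquad\text{whenever }|w-w^*|\ge\sigma .$$

Put $L=\gamma(E+\Lambda\Psi)$, so that $L\ge V(\hat w)-K\Lambda\gamma$. When $|w-w^*|\ge\sigma$, Lemma 1 and (14) give

$$\dot L/\gamma\le-2a+K\gamma\delta+K\Lambda\gamma .$$

At all other times,

$$L\le K(\sigma+\gamma\delta)^2+Kb+K\Lambda\gamma.$$

Choosing first $\sigma$ and then $\eta$ small verifies the hypotheses of Lemma 2. The last assertion of (a) follows because its hypothesis depends only on the protocol and the measurements. ∎

For part (b) we need a stability lemma.

**Lemma 3.** *An equilibrium $(w^\circ,q^\circ)$ at which all managed queues are empty is Lyapunov stable.*

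*Proof.* Let $\Delta$ denote the deviation from the equilibrium. While the state and its history remain in a small neighbourhood, all $p_j$ vanish, so $P_r=e_r$. Either $\phi(w_r^\circ)=e_r$, or $w_r^\circ$ is a window limit towards which the drift points. Since $\phi'<0$, in both cases (2) gives $|\Delta w(t)|\le|\Delta w(0)|e^{-\mu t}$ for some $\mu>0$.

We have $y_j^\circ\le C_j$ for all $j$, with equality if $q_j^\circ>0$. For $Z=\sum_j(\Delta q_j)^2/C_j$, it follows that

$$\tfrac12\dot Z\le\sum_j\frac{\Delta q_j}{C_j}\,\Delta y_j=\sum_r\Delta T_r\,\Delta x_r .$$

Now

$$\Delta x_r=\frac{n_r\Delta w_r}{T_r}+n_rw_r^\circ\Big(\frac1{T_r}-\frac1{T_r^\circ}\Big),$$

and the last term has the opposite sign to $\Delta T_r$. Hence $\dot Z\le K\sqrt Z\,|\Delta w|$, and

$$\sqrt{Z(t)}\le\sqrt{Z(0)}+K|\Delta w(0)|/\mu.$$

Solutions that start sufficiently close therefore never leave the neighbourhood. ∎

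*Proof of (b).* Let $x$ be a jam of positive value, and let $U_0\subseteq U$ be the set of routers it saturates. We pair flows that shrink in the jam with flows that grow, so that the former release managed capacity for the latter.

**Step 1: splitting the routes.** For each blocked route $r$, choose a convex combination $x_r/x_r^*=\sum_i\alpha_iv_i$ that nearly attains (11). Replace $r$ by pieces $i$ with operating rates $x_i^*=\alpha_ix_r^*$ and *target rates* $v_ix_i^*$. Each piece inherits the operating window, loss probability and unmanaged routers of $r$.

Call a piece *shrinking* if $v_i<1$, and *growing* otherwise. For a growing piece let

$$\pi_i=P_i^*-\phi(v_iw_i^*)\in[0,P_i^*).$$

If the combinations are close enough to optimal, $F(x)>0$ gives

$$\sum_{\text{shrinking}}(1-v_i)x_i^*P_i^*>\sum_{\text{growing}}(v_i-1)x_i^*\pi_i . \tag{15}$$

Choose $\beta>1$ such that (15) remains true when its left side is divided by $\beta$. For small $u>0$, divide piece $i$ into $N_i\ge1$ equal routes, where

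$$N_i=\begin{cases}\lfloor(1-v_i)x_i^*/(\beta u)\rfloor,&i\text{ shrinking},\\ \lfloor(v_i-1)x_i^*/u\rfloor+1,&i\text{ growing}.\end{cases}$$

In passing to its target rate, each shrinking route loses at least $\beta u$, and each growing route gains less than $u$. By the choice of $\beta$, we may fix $u$ so small that

$$\sum_{\text{shrinking}}N_iP_i^*>\sum_{\text{growing}}N_i\pi_i. \tag{16}$$

**Step 2: the managed routers.** Let $p\in(0,1)$. Give each growing route $\lfloor\pi_i/p\rfloor+1$ slots, and each shrinking route $\lceil P_i^*/p\rceil-1$ slots. For small $p$ the following hold:

1. There are more shrinking slots than growing slots, by (16).
2. On each route, $p$ times the number of slots is less than $P_i^*$.
3. For any two routes, $p$ times their total operating rate is less than $(\beta-1)u$.

Delete the original managed routers. Match every growing slot to a distinct shrinking slot. For each matched pair, create a managed *pair router* used by those two routes alone. Its capacity is $1-p$ times their total operating rate. The unblocked routes are kept, and use no pair routers.

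Order the pair routers arbitrarily, after all routers of $U$. Each route visits its routers of $U$ in their original order, and then its pair routers. If the original edge router was managed, prepend a managed edge router whose capacity exceeds both the total operating rate and $\sum_r x_r$. The resulting network is acyclic and has one edge router.

**Step 3: the route parameters.** We omit route subscripts. If a route uses $\nu$ pair routers, set

$$e=P^*-\nu p>0,\qquad w^\circ=\phi^{-1}(e)\ge w^*.$$

On a growing route $\nu p>\pi$, so $e<\phi(vw^*)$ and $w^\circ>vw^*$. The last inequality also holds on a shrinking route, since $v<1$. On every blocked route $r$ we can therefore choose $\tau>0$ with

$$\frac{\tau}{\tau+D\,|r\cap U_0|}=\frac{vw^*}{w^\circ}. \tag{17}$$

On unblocked routes take $\tau=1$. On all routes set $n=x^*\tau/w^*$. Choose window limits that contain every $w^*$ and $w^\circ$ in their interior.

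**Step 4: verification.** At the rates $x^*$, each pair router has $p_j^*=p$ and every other router has $p_j^*=0$. Thus (4) and (5) hold, and the measurements on $U$ are the original ones.

Now take $w=w^\circ$, with $q_j=DC_j$ on $U_0$ and all other queues empty. No router drops packets and $\phi(w^\circ)=e$, so the windows are stationary. By (17), blocked routes send at their target rates. Unblocked routes send at their operating rates. The loads on $U$ are therefore those of the jam, and the queues on $U$ are stationary.

A pair router $j$ has load less than

$$y_j^*+u-\beta u<(1-p)y_j^*=C_j,$$

so it remains empty. So does an added edge router. This is the required equilibrium, and Lemma 3 shows that it is stable. ∎

## IV. Guidelines for AQM deployment

We first show that the constant in (9) cannot be increased.

**Corollary 1.** *Let $U=\{j\}$. Suppose that the routes through $j$ have a common loss probability $P^*$, and hence a common constant $c$. Let $\rho=y_j^*/C_j$. If $\rho<c$, Theorem 1 applies. If $c<\rho<1$, Theorem 2(b) applies.*

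*Proof.* On the routes through $j$ we have $I_r=\rho P^*$, and on the others $I_r=0$. This gives the first claim.

Let $v_0$ attain the maximum in (7). Since $\psi(v_0)\le1$, we have $c\ge1/v_0$. For $z\le v_0$, concavity gives

$$k(z)\ge(z/v_0)k(v_0)\ge(1-c)z.$$

Multiplying the operating rates through $j$ by $1/\rho$ produces a jam. If $\rho>c$, then $1/\rho<v_0$, so its value is at least $(1-c/\rho)\sum_{r\ni j}\ell_r>0$. ∎

For NewReno in its small-loss form, the critical utilisation is thus $23/27$, or about 85.2%. Next, the quantity $I_r$ is itself the appropriate one when the unmanaged capacities agree.

**Corollary 2.** *Suppose that all routers in $U$ have capacity $C$. If $I_r>P_r^*$ for some route $r$, then Theorem 2(b) applies.*

*Proof.* Let $A$ be the set of routes that share an unmanaged router with $r$, including $r$ itself. Then $\sum_{s\in A}\ell_s=CI_r$.

For small $u>0$, start with $x_r=C-u$. Give all other routes positive rates, below their operating rates and with total less than $u$. Raise the rates in $A$ one at a time until each route is blocked. Then raise each remaining rate until its route is blocked or it reaches its operating value.

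The result is a jam with $x_r\le C$, with $x_s\le u$ on $A\setminus\{r\}$, and with $x_s\le x_s^*$ elsewhere. Since $G_s(z)\ge1-z$, its value is at least $C(I_r-P_r^*)-Ku$. This is positive for small $u$. ∎

Condition (9) leads to a centrality for individual routers,

$$\kappa_j=\frac1{C_j}\sum_{s\ni j}x_s^*P_s^* .$$

This is the end-to-end packet loss rate of the traffic crossing $j$, per unit of capacity. Since $I_r\le\sum_{j\in r\cap U}\kappa_j$, Theorem 1 justifies the following rule. *Manage all bottlenecks, and then enough further routers that*

$$\sum_{j\in r\cap U}\kappa_j<c_rP_r^*\qquad\text{on every route }r. \tag{18}$$

None of the coefficients depends on the deployment. If all loss at the operating point occurs at the edge router, (18) says that the utilisations of the unmanaged routers on each route must sum to less than $c_r$.

This centrality is related to the one in [1]. Suppose that there is no external loss, and that the operating traffic splits at each router according to a flow dynamics matrix $R$, independently of its previous path. Let $\Gamma=(\mathrm{Id}-R)^{-1}$. By acyclicity, the rate that passes through $k$ and then $j$ is $y_k^*\Gamma_{kj}$. Hence

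$$C_j\kappa_j=\sum_k\Gamma_{kj}\,p_k^*y_k^*+y_j^*\sum_{k\ne j}\Gamma_{jk}\,p_k^* .$$

The first term is a Katz centrality with attenuation factor one, whose baseline at each router is its rate of packet drops. The second accounts for drops downstream.

*Remark 3.* The score in [1] uses the baseline $\max_kC_k/C_j$. Apply Corollary 1 with $j$ as the edge router and $\rho>c$. In the resulting network, $j$ has the largest capacity and no predecessor, so it has the smallest score. A stable standing queue can therefore survive even when every router except the least central one, in that ranking, is managed.

## V. An illustrative network

The construction in Theorem 2(b) uses external loss, and may use widely separated RTTs. A deployment can also fail with no external loss and moderate parameters.

Take three routers with capacities $(124.88,\,70,\,70)$ packets/ms. The routes are $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$, with propagation RTTs of 10, 10 and 100 ms. Each carries 40 NewReno flows, with $\phi(w)=2/w^2$, $e_r=0$ and windows in $[1,200]$. Only the edge router 1 is managed. Direct substitution verifies the following two states.

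| | Operating point | Standing-queue equilibrium |
|---|---|---|
| Window on each route | 15 | 200 |
| Route rates | (60, 60, 6) | (50, 50, 20) |
| Router loads | (126, 66, 66) | (120, 70, 70) |
| Drop probability at router 1 | 2/225 | 0 |
| Queueing delay at each of routers 2 and 3 | 0 | 150 ms |

Router 1 is the only bottleneck at the operating point, so both edge-based and bottleneck-based deployment select it. In the second state, queueing delay has shifted bandwidth to the route that crosses both unmanaged routers. The total rate is now below the capacity of router 1, and its AQM never acts. By Lemma 3, this state is stable for every threshold.

Rule (18) rejects this deployment, since routers 2 and 3 each have utilisation $66/70>23/27$.

## VI. Conclusions

We studied partial AQM deployment in a fluid model where queueing delay acts on the TCP sources. With all bottlenecks managed, small thresholds and slow adaptation, the sign of the jam values (13) decides whether the measurements at the unmanaged routers guarantee global draining. The only undecided case is a largest jam value of exactly zero. The explicit rule (18) has the optimal constant, and a controller that knows the operating rates and losses can evaluate it directly.

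The necessity statement is a worst case over networks with the given measurements, so a particular network may drain although the condition fails. The bounds on thresholds and gain depend on the network. Large gain–delay products, for which the managed network may itself oscillate [1], and packet-level effects lie outside the present results.
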